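\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\rA}{r_{A\setminus B}}
\newcommand{\step}{\mathrm{step}^{(A,B)}}
\newcommand{\Abs}{\mathrm{Abs}_\pi}

\begin{document}

\title{A Short Proof that Value Functions Are Supermartingale Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof that Value Functions Are Certificates}
\institute{}
\maketitle

\begin{abstract}
Streett supermartingales certify that a stochastic system satisfies an
$\omega$-regular property with probability one. Abate, Contro, Giacobbe,
Mart\'inez-Su\~n\'e and Roy showed that, for each of two reward designs, such a
certificate is obtained by subtracting the value function of a suitable policy
from a constant. Their proof treats the designs separately and rests on six
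lemmas. We derive both theorems from one identity: at a discounted state of
least reward, the drift of the value function is the expectation of a series of
nonnegative terms. A single term of this series gives the required bound. The
proof is valid on any measurable state space, and it shows that two of the
original hypotheses are unnecessary, namely almost-sure reachability and the
lower bound on the ratio of the rewards.
\end{abstract}

\section{Introduction}

A supermartingale certificate reduces a claim about the infinite runs of a
stochastic system to inequalities about one transition. For a Streett pair
$(A,B)$, the claim is that almost every run that visits $A$ infinitely often
does the same for $B$. The certificate is a nonnegative function that, in
expectation, falls by a fixed amount on $A\setminus B$ and does not rise
outside $A\cup B$~\cite{AGR24,KU26}.

Reinforcement learning (RL) works with another function on states, the value
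function of a policy. Abate et al.~\cite[Theorems~1 and~2]{ACGMR26} proved that
value functions yield certificates under two reward designs. For the first,
they use five lemmas to express the value and its drift through hitting times
and to bound the drift. For the second, which penalises $A\setminus B$ and
rewards $B$, most of the work lies in a sixth lemma. It separates runs according
to whether $A$ recurs, cuts them into excursions between visits to $B$, and
argues that the reward ending an excursion repays its penalties on average.
This requires the reward to be large relative to the penalty.

Our observation is that the penalties never have to be repaid. It is enough that
the value exceeds, by a fixed margin, the return of a run that is penalised
forever. The first penalty that the process escapes provides this margin.

\begin{description}
\item[\textbf{Proof}] We obtain both theorems from Lemma~\ref{lem:drift}, whose
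proof consists of the Bellman equation, a geometric series and Jensen's
inequality. No excursions, case distinction on recurrence, or strong Markov
property are needed.
\item[\textbf{Scope}] We keep the rewards, discount factors and certificates
of~\cite{ACGMR26} and weaken the hypotheses (Theorems~\ref{thm:first}
and~\ref{thm:second}). In particular, the second design works for every
positive reward and every positive penalty.
\end{description}

\section{Streett Objectives and Their Supermartingales}

We fix a Markov decision process (MDP) $\mathcal M=(S,\mathit{Act},P,\mu)$, with
measurable spaces of states and actions, transition kernel $P$ and initial
distribution $\mu$, together with a stationary, possibly stochastic, policy
$\pi$. The states $S_0,S_1,\dots$ then form a time-homogeneous Markov chain. We
write $\Pr_s$ and $\E_s$ for probability and expectation when $S_0=s$. All sets
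and functions are taken to be measurable.

A set $X\subseteq S$ is \emph{absorbing} if $\Pr_s(S_1\in X)=1$ for every
$s\in X$. Its \emph{hitting time} is $\tau_X:=\inf\{t\ge0:S_t\in X\}$, where
$\inf\emptyset=\infty$.

\begin{definition}[Streett supermartingale~\cite{ACGMR26,KU26}]
Let $A,B\subseteq S$, and let $I$ be an absorbing set with $\mu(I)=1$, called
the supporting invariant. A function $W:I\to\mathbb R_{\ge0}$ is a
\emph{Streett supermartingale} for $(A,B)$ if, for some $\varepsilon>0$,
\begin{align}
\E_s[W(S_1)]&\le W(s)-\varepsilon
  &&\text{for all } s\in(A\setminus B)\cap I,\label{eq:strict}\\
\E_s[W(S_1)]&\le W(s)
  &&\text{for all } s\in I\setminus(A\cup B).\label{eq:weak}
\end{align}
\end{definition}

If such a function exists, then almost every run from $I$ visits $A$ finitely
often or $B$ infinitely often~\cite[Corollary~3.7]{KU26}. The definition
in~\cite{AGR24} also asks that the expected increase on $B$ be bounded. Our
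certificates are bounded functions, so they meet that requirement too.

An $\omega$-regular specification is reduced to finitely many Streett pairs by
taking the product of $\mathcal M$ with a deterministic Streett automaton. The
product is again an MDP and each pair is certified separately, so we fix one
pair $(A,B)$.

\section{Certificates from a Single Drift Identity}
\label{sec:main}

In both designs, the reward depends only on the current state, and every step
with a nonzero reward is discounted. The following definition therefore covers
both.

\begin{definition}[Value function]
Let $0<\gamma<1$, let $D\subseteq S$, and let $r:S\to\mathbb R$ be bounded and
zero outside $D$. Put $\Gamma:=\gamma$ on $D$ and $\Gamma:=1$ elsewhere. The
\emph{value function} and its \emph{drift} are
\[
V^\pi(s):=\E_s\Big[\sum_{t\ge0}r(S_t)\prod_{i<t}\Gamma(S_i)\Big],
\qquad
\Delta(s):=\E_s[V^\pi(S_1)]-V^\pi(s).
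\]
\end{definition}

Ordinary discounting is the case $D=S$. Let $R_0,R_1,\dots$ list the rewards
received at the successive visits to $D$, \emph{continued with zeros} if there
are only finitely many visits. A visit to $D$ that is preceded by $k$ others is
discounted by $\gamma^k$. Hence the series above converges absolutely, and
\begin{equation}\label{eq:series}
V^\pi(s)=\E_s\Big[\sum_{k\ge0}\gamma^kR_k\Big].
\end{equation}
Separating the term $t=0$ in the definition and applying the Markov property
gives the Bellman equation
\begin{equation}\label{eq:bellman}
V^\pi(s)=r(s)+\Gamma(s)\,\E_s[V^\pi(S_1)].
\end{equation}
For $W=C-V^\pi$ with $C$ constant, the inequalities in~\eqref{eq:strict}
and~\eqref{eq:weak} read $\Delta(s)\ge\varepsilon$ and $\Delta(s)\ge0$. The next
lemma is the only one that the theorems need.

\begin{lemma}\label{lem:drift}
Suppose that $r$ takes values in $[m,M]$, where $m\le0\le M$. Then
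$V^\pi\le M/(1-\gamma)$. Moreover, for every $s\in D$ with $r(s)=m$:
\begin{enumerate}
\item[(a)] $\Delta(s)\ge0$;
\item[(b)] if $c>0$ and $N$ is a random index with $\E_s[N]\le\bar H<\infty$
and $R_N\ge m+c$ whenever $N<\infty$, then
$\Delta(s)\ge c\,(1-\gamma)\,\gamma^{\bar H-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $R_k$, including an appended zero, lies in $[m,M]$, so \eqref{eq:series}
gives the upper bound. At $s$, equation~\eqref{eq:bellman} says that
$V^\pi(s)=m+\gamma\,(V^\pi(s)+\Delta(s))$. By~\eqref{eq:series} and
$(1-\gamma)\sum_k\gamma^k=1$, it follows that
\begin{equation}\label{eq:identity}
\gamma\,\Delta(s)=(1-\gamma)V^\pi(s)-m
=(1-\gamma)\,\E_s\Big[\sum_{k\ge0}\gamma^k(R_k-m)\Big].
\end{equation}
All terms of the series are nonnegative, which proves~(a). In~(b), $N$ is almost
surely finite. Keeping only the term $k=N$ and applying Jensen's inequality to
the convex decreasing function $x\mapsto\gamma^x$, we get
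$\gamma\,\Delta(s)\ge c\,(1-\gamma)\,\E_s[\gamma^N]
\ge c\,(1-\gamma)\,\gamma^{\bar H}$.\qed
\end{proof}

The first design rewards $B$ and the states from which $A\cup B$ is almost
surely never visited.

\begin{definition}[Largest absorbing subset]
For $X\subseteq S$, let $h(s):=\Pr_s(\forall t\ge0:S_t\in X)$ and
$\Abs(X):=\{s\in S:h(s)=1\}$.
\end{definition}

This set is contained in $X$. It is also absorbing: if $h(s)=1$, the Markov
property gives $\E_s[h(S_1)]=1$, and so $h(S_1)=1$ almost surely.

\begin{theorem}\label{thm:first}
Put $Z:=\Abs((A\cup B)^c)$ and $U:=B\cup Z$. Assume:
\begin{enumerate}
\item \textbf{Invariant:} $I$ is an absorbing set with $\mu(I)=1$.
\item \textbf{Hitting time bound:} for some $\bar H<\infty$, we have
$\E_s[\tau_U]\le\bar H$ at every $s\in(A\setminus B)\cap I$.
\item \textbf{Reward and discount:} $r=\one_U$ and $D=S$.
\end{enumerate}
Then $W:=\frac1{1-\gamma}-V^\pi$ is a Streett supermartingale for $(A,B)$, with
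$\varepsilon=(1-\gamma)\,\gamma^{\bar H-1}$.
\end{theorem}

This is Theorem~1 of~\cite{ACGMR26} without its further hypothesis that $U$ is
reached almost surely from all of $I$.\footnote{The definition of the value
function in~\cite{ACGMR26} admits $\gamma=0$, but the proofs there take
$\gamma>0$. This is necessary: for $\gamma=0$, the first design gives
$W(2)=W(1)$ on the chain of Example~\ref{ex:cycle}.}

\begin{proof}[Theorem~\ref{thm:first}]
We apply Lemma~\ref{lem:drift} with $m=0$ and $M=1$. Its upper bound gives
$W\ge0$.

\paragraph{Condition~\eqref{eq:strict}.}
A state $s\in(A\setminus B)\cap I$ lies in neither $B$ nor $Z$, so $r(s)=0$.
Since $R_k=\one_U(S_k)$, part~(b) applies with $N=\tau_U$ and $c=1$.

\paragraph{Condition~\eqref{eq:weak}.}
Let $s\notin A\cup B$. If $s\notin Z$, then $r(s)=0$ and part~(a) applies. On
the absorbing set $Z$ the reward is $1$, so there $V^\pi=1/(1-\gamma)$ and
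$\Delta=0$.\qed
\end{proof}

The second design is determined by the pair alone. Its hypothesis counts visits
to $A$ in place of elapsed time.

\begin{definition}[{\cite[Definition~3.1]{KU26}}]
The number of visits to $A$ before $B$ is reached is
$\step:=\sum_{0\le t<\tau_B}\one_A(S_t)\in\mathbb N\cup\{\infty\}$.
\end{definition}

\begin{theorem}\label{thm:second}
Let $r_B>0$ and $\rA>0$ be arbitrary. Assume:
\begin{enumerate}
\item \textbf{Invariant:} $I$ is an absorbing set with $\mu(I)=1$.
\item \textbf{Recurrence bound:} for some $\bar H<\infty$, we have
$\E_s[\step]\le\bar H$ at every $s\in(A\setminus B)\cap I$.
\item \textbf{Reward and discount:}
$r=r_B\one_B-\rA\one_{A\setminus B}$ and $D=A\cup B$.
\end{enumerate}
Then $W:=\frac{r_B}{1-\gamma}-V^\pi$ is a Streett supermartingale for $(A,B)$,
with $\varepsilon=\rA\,(1-\gamma)\,\gamma^{\bar H-1}$.
\end{theorem}

This contains Theorem~2 of~\cite{ACGMR26}, which assumes the recurrence bound on
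all of $I$ and, in addition, the ratio condition
\begin{equation}\label{eq:ratio}
\frac{r_B}{\rA}\ \ge\ \frac{\gamma^{-(\bar H+1)}-1}{1-\gamma}.
\end{equation}
A stretch of penalties ends either because $B$ is reached or because
$A\cup B$ is never visited again. The appended zeros let us treat the two
endings alike.

\begin{proof}[Theorem~\ref{thm:second}]
We apply Lemma~\ref{lem:drift} with $m=-\rA$ and $M=r_B$. Its upper bound gives
$W\ge0$.

\paragraph{Condition~\eqref{eq:strict}.}
Let $s\in(A\setminus B)\cap I$, so that $s\in D$ and $r(s)=m$. Take $N=\step$,
which is the number of visits to $D$ before $\tau_B$. When $N$ is finite, the
next visit to $D$ is in $B$ or does not occur, so $R_N\in\{r_B,0\}$. Hence
part~(b) applies with $c=\rA$.

\paragraph{Condition~\eqref{eq:weak}.}
Outside $A\cup B$ we have $r=0$ and $\Gamma=1$, so \eqref{eq:bellman} gives
$\Delta=0$.\qed
\end{proof}

Both theorems are now proved. The three corollaries in~\cite{ACGMR26} are
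special cases: two take $\mathcal M$ to be a product with an automaton, and the
remaining one takes $A=S$ in Theorem~\ref{thm:first}, so that $Z=\emptyset$.

The original proof of the second theorem passes through the
estimate~\cite[Lemma~6]{ACGMR26}
\begin{equation}\label{eq:old}
V^\pi(s)\ \ge\ -\rA\,\frac{1-\gamma^{\bar H}}{1-\gamma}
\qquad\text{for all }s\in I.
\end{equation}
Our proof applies even where this estimate is false.

\begin{example}\label{ex:cycle}
Take the deterministic cycle $2\to1\to0\to2$ on $I=S=\{0,1,2\}$, with
$A=\{1,2\}$, $B=\{0\}$ and $\bar H=2$. For $\gamma=1/2$,
condition~\eqref{eq:ratio} asks for $r_B\ge14\,\rA$. Choose instead $r_B=1$ and
$\rA=6$. The values at states $2,1,0$ are $-10,-8,-4$, and the first violates
the bound $-9$ in~\eqref{eq:old}. Nevertheless $W$ takes the values $12,10,6$,
so it falls by at least $2$ at each state of $A$. Theorem~\ref{thm:second}
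guarantees $\varepsilon=3/2$.\qed
\end{example}

The theorems of~\cite{ACGMR26} do not specify $\varepsilon$, but their proofs
do. For the first design the constant is the same as ours. For the second it is
$\rA\gamma^{\bar H}$, which exceeds ours when $\gamma>1/2$. The following
supplement, proved in Appendix~\ref{app:proofs}, recovers that constant as well.
Neither theorem depends on it.

\begin{lemma}\label{lem:sharp}
In Theorem~\ref{thm:second}, suppose that $\E_s[\step]\le\bar H$ for all
$s\in I$. Then one may take $\varepsilon=\kappa\,\gamma^{\bar H-1}$, where
\[
\kappa:=\min\Big\{\rA,\ \frac{(1-\gamma)(\rA+r_B)}{1-\gamma^{\bar H+1}}\Big\}.
\]
Under condition~\eqref{eq:ratio}, $\kappa=\rA$ and \eqref{eq:old} holds.
\end{lemma}

\section{Related Work}

\paragraph{Supermartingales for $\omega$-regular properties.}
Streett supermartingales were introduced by Abate, Giacobbe and
Roy~\cite{AGR24}. Kura and Unno~\cite{KU26} removed the constraint on $B$,
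defined $\step$, and showed that the resulting certificates exist exactly when
$\step$ has finite expectation from every state.

\paragraph{Value functions as certificates.}
The two reward designs and the form of the certificates are due to Abate et
al.~\cite{ACGMR26}, whose proof is the only earlier one that we know of. We
retain several of its ingredients: the Bellman equation at a penalised state and
outside $A\cup B$, Jensen's inequality for $\gamma^N$, and the treatment of the
absorbing set $Z$. What we add is the nonnegative series~\eqref{eq:identity} and
its truncation to one term, which replace the hitting time formulas and the
excursion analysis. For reach-avoid probabilities, Xue~\cite{Xue24} had earlier
derived barrier certificates from the Bellman equation of a discounted value
function.

\paragraph{State-dependent discounting in RL.}
Hahn et al.~\cite{HPSSTW20} and Voloshin et al.~\cite{VVY23} discount only on
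accepting steps and index the return by those steps.
Equation~\eqref{eq:series} is the same device with rewards of both signs.
Bozkurt et al.~\cite{BWZP20} combine pathwise bounds on returns with Jensen's
inequality in finite Rabin games. They also bound a value in terms of itself at
a return time, as we do in the appendix. Subtracting a constant from all rewards
is standard, and is the simplest case of reward shaping~\cite{NHR99}. Here it
is applied after the rewards have been reindexed and continued with zeros.

\section{Towards Certificates without Reward Tuning}

We have shown that the two reward designs of~\cite{ACGMR26} produce certificates
for the same reason, which is identity~\eqref{eq:identity}.

\paragraph{On the remaining assumption.}
The recurrence bound in Theorem~\ref{thm:second} cannot be dropped. Let $W$ be
any Streett supermartingale on $I$, and let $s\in I$.
Conditions~\eqref{eq:strict} and~\eqref{eq:weak} give, by induction on $n$,
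\[
\E_s\big[W(S_{n\wedge\tau_B})\big]
+\varepsilon\,\E_s\Big[\sum_{t<n\wedge\tau_B}\one_A(S_t)\Big]\le W(s).
\]
Monotone convergence then yields $\E_s[\step]\le W(s)/\varepsilon$, a bound that
appears in the proof of~\cite[Theorem~3.6]{KU26}. A bounded certificate thus
implies the recurrence bound. Consequently, the second design yields a
certificate on $I$ if and only if some bounded certificate on $I$ exists.

\paragraph{Choosing the rewards.}
To meet condition~\eqref{eq:ratio}, one must know $\bar H$, a property of the
policy, before fixing the rewards. Without that condition one can set
$r_B=\rA=1$ and choose any $\gamma\in(0,1)$ in advance. These choices affect the
size of $\varepsilon$, but not whether the exact value function gives a
certificate.

\appendix

\section{Proof of the Supplementary Bound}
\label{app:proofs}

\begin{proof}[Lemma~\ref{lem:sharp}]
Write $a=\rA$, $b=r_B$, $N=\step$ and $\tau=\tau_B$. The function
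$u:=(1-\gamma)V^\pi+a$ is bounded and nonnegative by~\eqref{eq:series}. Let
$\ell:=\inf_Iu$.

Fix $s\in I$. Then $N$ is almost surely finite, and the rewards before time
$\tau$ contribute $-a(1-\gamma^N)/(1-\gamma)$ to the return. If $\tau<\infty$,
the discount accumulated before $\tau$ is $\gamma^N$. The strong Markov property
at $\tau$ therefore gives
\[
u(s)=\E_s\Big[\gamma^N\big(a\,\one_{\{\tau=\infty\}}
   +u(S_\tau)\,\one_{\{\tau<\infty\}}\big)\Big].
\]
Since $I$ is absorbing, $S_\tau\in B\cap I$ almost surely on $\{\tau<\infty\}$.
For $x\in B\cap I$, equation~\eqref{eq:bellman} gives
\[
u(x)=(1-\gamma)(a+b)+\gamma\,\E_x[u(S_1)]\ \ge\ (1-\gamma)(a+b)+\gamma\ell.
\]
Using $\E_s[\gamma^N]\ge\gamma^{\bar H}$ and taking the infimum over $s\in I$,
we obtain
\[
\ell\ \ge\ \gamma^{\bar H}\min\{a,\ (1-\gamma)(a+b)+\gamma\ell\}.
\]
Whichever entry attains the minimum, solving for $\ell$ shows that
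$\ell\ge\kappa\gamma^{\bar H}$. By~\eqref{eq:identity}, $\gamma\Delta=u$ on
$A\setminus B$, so \eqref{eq:strict} holds with
$\varepsilon=\kappa\gamma^{\bar H-1}$.

Finally, \eqref{eq:ratio} implies
$(1-\gamma)\,b/(1-\gamma^{\bar H+1})\ge a\gamma^{-(\bar H+1)}\ge a$, so
$\kappa=a$. The inequality $u\ge a\gamma^{\bar H}$ on $I$ is then
exactly~\eqref{eq:old}.\qed
\end{proof}

\end{document}
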